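\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Yhat}{\widehat{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Exact Equalized Odds from Repeated Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equalized odds asks that a prediction depend on a protected attribute only through the true outcome. When enforced by post-processing, it limits everyone to the accuracy of the group that is hardest to predict. We remove this limit for a decision maker who can take repeated measurements of each person, where each measurement lies in a known bounded interval and is unbiased for a real-valued outcome given the past. The noise may be unknown, different for every person, and dependent over time.

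We construct a stopping rule and a prediction whose error has \emph{exactly} the same distribution for every person. Equalized odds then holds for all attributes fixed before measurement, without observing any of them. For error variance $\sigma^2$ and a person whose unknown noise variance is at most $V$, the expected number of measurements is at most $(1+\eta)V/\sigma^2+O_\eta(1/\sigma)$, for any $\eta\in(0,1]$. Up to the factor $1+\eta$ and the constant in the second term, every unbiased predictor needs this many on every i.i.d.\ noise law, whether or not it is fair.

The result extends, with a larger lower-order term, to outcomes that are known smooth functions of the mean measurement. We also show that neither boundedness nor unequal measurement budgets can be dispensed with.
\end{abstract}

\section{Introduction}

Some people are harder to assess than others. A short credit history or an unfamiliar school makes each piece of evidence about an applicant noisier. Since the work of Phelps~\cite{Phelps}, such differences have been a standard explanation for why equally qualified people receive different treatment.

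Hardt, Price and Srebro~\cite{HPS} introduced \emph{equalized odds} to rule this out. A prediction $\Yhat$ of an outcome $Y$ satisfies the criterion if it is independent of the protected attribute $A$ given $Y$. For binary outcomes and a known joint distribution, they found the best way of post-processing a score to meet it. The resulting ROC curve is the pointwise minimum of the groups' concavified curves. Post-processing therefore reaches equality by degrading the predictions of the groups that are easier to assess, an effect often called \emph{leveling down}.

Their argument for the criterion went beyond post-processing. They expected a decision maker who bears the cost of uncertainty to respond by gathering better data. Three obstacles stand between this expectation and a guarantee. First, for a real-valued outcome it is not enough to equalize accuracy. The whole distribution of the prediction must agree across groups at every value of $Y$, and an average of many measurements still carries the skewness and the discreteness of its noise. Second, the noise distributions are unknown, and estimating them leaves an error. Third, the groups that matter may be unobserved or too numerous to list.

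We show that all three obstacles can be overcome when bounded, conditionally unbiased measurements can be repeated. There is a predictor for which
\[
\Yhat=Y+Z,
\]
where $Z$ has a fixed, nearly Gaussian law and is independent of everything about the person that was determined before measurement. This identity is exact at every accuracy level. The predictor has no training data and no model of the noise. To first order, it uses only as many measurements as a plain average would need to reach the same mean squared error for that person.

\subsection{Summary of contributions}

Throughout, measurements lie in a known bounded set and have the same conditional mean given the past.
\begin{itemize}
\item When that mean is the outcome, we achieve exact equalized odds for all attributes at once. The expected number of measurements adapts to each person's noise variance (Theorem~\ref{thm:main}).
\item Accuracy is then governed by the \emph{average} noise level. For fixed positive average noise variance, the predictor gives every person the population mean squared error of averaging $n$ measurements, and it uses $n+O(n^{4/5})$ measurements per person on average (Corollary~\ref{cor:free}).
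\item We obtain the same error law when the outcome is a known smooth function of the mean of vector-valued measurements. This function may differ between observed groups (Theorem~\ref{thm:indirect}).
\item We prove lower bounds for unbiased predictors that hold for every i.i.d.\ noise law. They match the leading term in both settings, and the order of the second term in the first (Theorem~\ref{thm:lower}).
\item We identify the limits of the approach. A common measurement budget forces leveling down and can rule out prediction altogether. Unbounded noise rules out prediction at finite expected cost. Exactly Gaussian errors cannot adapt to low noise (Section~\ref{sec:limits}).
\end{itemize}

\section{Universal equalized odds}

We describe a person and their measurements by a filtration $\F_0\subseteq\F_1\subseteq\cdots$. The $\sigma$-field $\F_0$ contains everything determined before measurement begins, including the outcome $Y$. An \emph{attribute} is any $\F_0$-measurable random variable. The $k$-th measurement $X_k$ is $\F_k$-measurable.

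\begin{definition}[Direct evidence]
Measurements $X_1,X_2,\dots$ are \emph{direct evidence} for $Y$ if they lie in a known interval of length $B$ and
\[
\E[X_k\mid\F_{k-1}]=Y\qquad\text{for all }k.
\]
A \emph{noise level} is an $\F_0$-measurable $V$ with $\Var(X_k\mid\F_{k-1})\le V$ for all $k$.
\end{definition}

The basic example is a sequence of independent draws from a person-specific law with mean $Y$. The definition also lets the law of each measurement be chosen adversarially in light of earlier ones, as long as its mean and range are preserved.

A \emph{sequential predictor} reads measurements one at a time, using private randomness independent of the filtration. It stops after an almost surely finite number $N$ of them and outputs $\Yhat\in\R$. It does not observe $\F_0$, and in particular it does not know $V$.

\begin{definition}[Universal equalized odds]
A sequential predictor satisfies \emph{universal equalized odds} if there are laws $(W_y)$ such that, for every admissible evidence process, the conditional law of $\Yhat$ given $\F_0$ is $W_Y$.
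\end{definition}

Such a predictor satisfies equalized odds for every attribute in every population, and so does any decision computed from $\Yhat$ alone. Conversely, a predictor that always satisfies equalized odds must be universal, since any two evidence processes with the same outcome can serve as two groups.

\subsection{A baseline that levels down}

Universality is easy to obtain if accuracy is no concern. For direct evidence in $[0,1]$, replace each $X_k$ by a coin flip of bias $X_k$. Given $\F_0$, the flips are independent with bias $Y$, so the average of $n$ of them is universal. Its mean squared error is $Y(1-Y)/n$ for everybody, including people whose measurements had no noise. The difficulty is to keep universality while using the precision that each person's evidence actually has.

\subsection{The error law}

For $\sigma>0$ and $\eta\in(0,1]$, put $b=\sigma\sqrt\eta/3$. Let $\mathcal Z_{\sigma,\eta}$ be the law of the sum of a Gaussian $\mathcal N(0,\sigma^2-2b^2)$ and an independent Laplace variable with density $e^{-|z|/b}/(2b)$. It has mean zero, variance $\sigma^2$, and characteristic function
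\begin{equation}\label{eq:phi}
\varphi(\xi)=\frac{e^{-(\sigma^2-2b^2)\xi^2/2}}{1+b^2\xi^2}.
\end{equation}
It tends to $\mathcal N(0,\sigma^2)$ as $\eta\to0$.

The logarithm of its density is $1/b$-Lipschitz, a property inherited from the Laplace component. If $\Yhat-Y$ has this law, then two people with outcomes $y$ and $y'$ receive any given decision with probabilities within a factor $e^{|y-y'|/b}$. This is individual fairness in the sense of Dwork et al.~\cite{Dwork}, with similarity measured by the true outcome.

\section{Comparison with related work}

Woodworth et al.~\cite{Woodworth} observe that a predictor learned from a finite sample cannot in general be guaranteed to satisfy equalized odds exactly. They also note how demanding the criterion is for real-valued predictors, and they propose a second-moment relaxation. Romano, Bates and Cand\`es~\cite{Romano} train regressors to satisfy it approximately, and Tang and Zhang~\cite{Tang} study when it is attainable. The distribution-free guarantees of~\cite{FaiREE,Hou} concern classification with a positive tolerance. Kearns et al.~\cite{Kearns} obtain approximate fairness over a structured class of subgroups. These works take each person's features as given. Our stronger conclusion rests on a stronger resource, the ability to measure a person again.

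The closest work on fairness is that of Noriega-Campero et al.~\cite{Active}. They propose acquiring features adaptively in place of randomizing decisions, and they show empirically that this can equalize binary error rates. The idea of spending more on people who are harder to assess is theirs, following the incentive argument of~\cite{HPS}. We contribute exactness for real-valued outcomes and all attributes, together with the optimal cost.

In statistics, the closest result is Stein's two-stage procedure~\cite{Stein}. For independent \emph{normal} observations of unknown variance, it estimates the mean with an error whose law is known exactly. Theorem~\ref{thm:main} can be read as a distribution-free counterpart for bounded martingale noise. Huber~\cite{Huber} estimates a Bernoulli mean with a known law of relative error. His method handles other bounded variables by rounding them to coins, so it does not benefit from low variance. The procedures of Chow and Robbins~\cite{ChowRobbins} and Dagum et al.~\cite{Dagum} do adapt to the variance, but give only asymptotic coverage or a tail bound. We know of no earlier procedure with both an exact error law and variance-optimal cost over all bounded distributions, even for i.i.d.\ data. Bernoulli factories~\cite{Keane,Nacu} and the sequential comparison of experiments~\cite{LiLiu} also concern exact simulation, from i.i.d.\ draws of a specified family.

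Our construction combines two known devices. Products of the form $\prod_j(1+i\xi a_j)$ are the basis of McLeish's proof of the martingale central limit theorem~\cite{McLeish}. Taking a Poisson number of factors to estimate an exponential without bias is the Poisson estimator~\cite{Wagner,Beskos}. The new step is to control the product on every sample path so that, after multiplication by~\eqref{eq:phi}, it is itself a characteristic function. Our weights play a role similar to the variance-stabilizing weights of Hadad et al.~\cite{Hadad}. The lower bounds use classical arguments of Wald~\cite{Wald} and Wolfowitz~\cite{Wolfowitz}.

\section{Achieving universal equalized odds}

\begin{theorem}[Exact error law]\label{thm:main}
There is an absolute constant $C$ with the following property. For all $0<\sigma\le B$ and $\eta\in(0,1]$ there is a sequential predictor such that, for all direct evidence with range $B$ and noise level $V$:
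\begin{enumerate}
\item $\Yhat-Y$ is independent of $\F_0$ and has law $\mathcal Z_{\sigma,\eta}$;
\item $\displaystyle \E[N\mid\F_0]\le(1+\eta)\frac{V}{\sigma^2}+\frac{C}{\eta^{3/2}}\cdot\frac B\sigma.$
\end{enumerate}
In particular, the predictor satisfies universal equalized odds.
\end{theorem}

We will compute from the measurements a random characteristic function whose expectation is $e^{i\xi Y}\varphi(\xi)$, and then draw $\Yhat$ from the corresponding law.

\subsection{A family of characteristic functions}

Define the entire function
\[
f(u)=(1+iu)\,e^{-iu-u^2/2}=1+O(u^3)\qquad(u\to0).
\]
In a proof of the central limit theorem, a product of values of $f$ is an error term that tends to $1$. The next lemma lets us keep this term.

\begin{lemma}\label{lem:positive}
There is an absolute constant $\eps_0\in(0,1/64]$ such that, whenever $b>0$ and the real numbers $a_1,\dots,a_J$ satisfy $\sum_j|a_j|^3\le\eps_0b^3$, the function
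\[
\xi\longmapsto\frac{e^{-b^2\xi^2/2}}{1+b^2\xi^2}\prod_{j=1}^Jf(a_j\xi)
\]
is the characteristic function of a probability density.
\end{lemma}

\begin{proof}
By scaling, take $b=1$. Let $\eps=\sum_j|a_j|^3\le1/64$, so that $|a_j|\le1/4$. Below, $C_1,C_2,C_3$ are absolute constants.

Consider $u=x+iy$ with $|y|\le1/2$. The function $f$ is bounded on this strip, so $|f(u)-1|\le C_1|u|^3$ there. Also,
\begin{align*}
\log|f(u)|&=\tfrac12\log\big((1-y)^2+x^2\big)+y+\tfrac12y^2-\tfrac12x^2\\
&\le\big[\log(1-y)+y+\tfrac12y^2\big]+\tfrac12x^2\big[(1-y)^{-2}-1\big]\\
&\le\tfrac13|y|^3+3|y|x^2\ \le\ 3|y|\,|u|^2 .
\end{align*}
Apply these bounds to $u=a_j\zeta$ with $|\operatorname{Im}\zeta|\le2$. Any product of a subset of the factors $f(a_j\zeta)$ has modulus at most $e^{6\eps|\zeta|^2}\le e^{|\zeta|^2/4}$. Telescoping gives
\[
\Big|\prod_jf(a_j\zeta)-1\Big|\le C_1\eps\,|\zeta|^3e^{|\zeta|^2/4}.
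\]
Hence the entire function $H(\zeta)=e^{-\zeta^2/2}\big(\prod_jf(a_j\zeta)-1\big)$ satisfies
\[
|H(\xi+is)|\le C_2\eps\,(1+|\xi|)^3e^{-\xi^2/4}\qquad(\xi\in\R,\ |s|\le2).
\]

Let $h(z)=\frac1{2\pi}\int H(\xi)e^{-i\xi z}\,d\xi$. This function is real because $H(-\xi)=\overline{H(\xi)}$. Shifting the contour to $\operatorname{Im}\zeta=-2\operatorname{sign}(z)$ yields
\[
|h(z)|\le C_3\eps\,e^{-2|z|}.
\]
Let $g$ be the standard normal density and let $\lambda(z)=e^{-|z|}/2$. The function in the lemma is the Fourier transform of $(g+h)*\lambda$, and it equals $1$ at $\xi=0$. It remains to check that $(g+h)*\lambda\ge0$. Since $e^{-|w|}\le\lambda(z-w)/\lambda(z)\le e^{|w|}$,
\[
\frac{((g+h)*\lambda)(z)}{\lambda(z)}\ge\int g(w)e^{-|w|}\,dw-\int|h(w)|e^{|w|}\,dw\ge e^{-1}-2C_3\eps ,
\]
where the last step uses Jensen's inequality. Take $\eps_0=\min\{1/64,\,1/(2eC_3)\}$.
\end{proof}

\subsection{Predicting from direct evidence}

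Rescale so that the measurements lie in $[0,1]$ and $\sigma\le1$. Set
\[
b=\frac{\sigma\sqrt\eta}{3},\qquad r=\frac{\sigma}{\sqrt{1+\eta}},\qquad L=\frac{\sigma^2}{\eps_0b^3}=\frac{27}{\eps_0\eta^{3/2}\sigma}.
\]

\paragraph{The predictor.}
\begin{enumerate}
\item Let $m$ be the average of the first $n_0=\lceil1/\sigma\rceil$ measurements.
\item Run an artificial clock from $t=0$ to $t=1$, together with a weight $\omega_t$ that starts at $\omega_0=1/L$. The clock rings at rate $1/\omega_t$. Between rings the weight follows
\[
\frac{d\omega_t}{dt}=r(1-L\omega_t).
\]
At the time $t_j$ of the $j$-th ring, take one measurement and set
\[
D_j=X_{n_0+j}-m,\qquad a_j=\omega_{t_j-}D_j,\qquad\frac1{\omega_{t_j}}=\frac1{\omega_{t_j-}}+\frac{D_j^2}{r}.
\]
\item Let $J$ be the number of rings by time $1$. Draw $\Yhat$ from the law with characteristic function
\begin{equation}\label{eq:output}
e^{i\xi m}\,\varphi(\xi)\prod_{j=1}^J(1+i\xi a_j).
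\end{equation}
\end{enumerate}
Large deviations lower the weight and speed up the clock, so noisier people are measured more often. We always have $0<\omega_t\le1/L$ and $|D_j|\le1$.

Formally, $t_0=0$ and $t_j$ is the time at which $\int_{t_{j-1}}^tds/\omega_s$ reaches a fresh standard exponential variable. Given the history at $t_{j-1}$, the density of $t_j$ at $t$ is the probability of no ring in $(t_{j-1},t)$ divided by the current weight. Conditioning on this history and summing over $j$ gives the usual compensation formula
\begin{equation}\label{eq:comp}
\E'\sum_{t_j\le T}K_{t_j-}\,\gamma(D_j)=\E'\int_0^T\frac{K_t\,\bar\gamma_t}{\omega_t}\,dt .
\end{equation}
Here $\E'$ is expectation given $\F_{n_0}$, the right-continuous process $K$ has left limits and is determined by the history so far, and $\bar\gamma_t$ is the conditional mean of $\gamma$ at the next deviation. The formula holds for nonnegative $K,\gamma$ and $T=\min\{s,t_n\}$, with $s$ and $n$ fixed. Once $J$ is known to be finite, it also holds for $T=s\le1$, and for complex terms whose absolute sum has finite expectation.

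\begin{lemma}\label{lem:clock}
On every sample path,
\[
\sum_ja_j^2\le\sigma^2-3b^2\qquad\text{and}\qquad\sum_j|a_j|^3\le\eps_0b^3 .
\]
Moreover, $\E'J\le L+\big(V+(Y-m)^2\big)/r^2$.
\end{lemma}

\begin{proof}
At the $j$-th ring the weight drops by
\[
\omega_{t_j-}-\omega_{t_j}=\frac{a_j^2}{r+\omega_{t_j-}D_j^2}\ge\frac{a_j^2}{r+1/L}.
\]
The weight starts at $1/L$, gains at most $r$ in total, and stays positive. The drops therefore sum to at most $r+1/L$. It follows that
\[
\sum_ja_j^2\le(r+1/L)^2\le r^2+\frac{3\sigma}L\le\sigma^2\Big(1-\frac\eta2\Big)+\frac{\eta\sigma^2}6=\sigma^2-3b^2 .
\]
Since $|a_j|\le1/L$, we also get $\sum_j|a_j|^3\le\sigma^2/L=\eps_0b^3$.

To count the rings, follow $\log\omega_t$. It grows at rate $r(1/\omega_t-L)$ between rings, and at a ring it drops by $\log(1+\omega_{t_j-}D_j^2/r)\le\omega_{t_j-}D_j^2/r$. Let $T=\min\{1,t_n\}$. Because $\omega_T\le\omega_0$,
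\[
\int_0^T\frac{dt}{\omega_t}\le L+\frac1{r^2}\sum_{t_j\le T}\omega_{t_j-}D_j^2 .
\]
By~\eqref{eq:comp}, the left side has expectation $\E'\min\{J,n\}$. The next deviation always has conditional second moment at most $V+(Y-m)^2$. So~\eqref{eq:comp} with $K=\omega$ bounds the expectation of the sum on the right by $V+(Y-m)^2$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first check that the predictor is well defined. By Lemma~\ref{lem:clock}, $J$ is almost surely finite. The function~\eqref{eq:output} factors as
\[
e^{i\xi(m+\sum_ja_j)}\cdot e^{-(\sigma^2-3b^2-\sum_ja_j^2)\xi^2/2}\cdot\frac{e^{-b^2\xi^2/2}}{1+b^2\xi^2}\prod_jf(a_j\xi).
\]
By Lemmas~\ref{lem:positive} and~\ref{lem:clock}, each of these three factors is a characteristic function. Thus $\Yhat$ is the weighted estimate $m+\sum_ja_j$, plus Gaussian noise that fills the unused variance, plus a correction of scale $b$.

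Next we compute the law of $\Yhat$. Fix $\xi\in\R$ and let $M_t=\prod_{t_j\le t}(1+i\xi a_j)$. Then $|M_t|\le e^{\xi^2\sum_ja_j^2/2}\le e^{\xi^2\sigma^2/2}$, and
\[
M_t=1+i\xi\sum_{t_j\le t}M_{t_j-}\,\omega_{t_j-}D_j .
\]
The terms are bounded and $\E'J<\infty$, so~\eqref{eq:comp} applies. The weight cancels against the rate of the clock, and every deviation has conditional mean $Y-m$. Hence
\[
\E'M_t=1+i\xi(Y-m)\int_0^t\E'M_s\,ds .
\]
The only bounded solution is $\E'M_t=e^{i\xi(Y-m)t}$. Therefore
\[
\E'e^{i\xi\Yhat}=e^{i\xi m}\varphi(\xi)\,\E'M_1=e^{i\xi Y}\varphi(\xi),
\]
which proves the first claim.

Finally, martingale differences are orthogonal, so $\E[(Y-m)^2\mid\F_0]\le1/(4n_0)\le\sigma/4$. Lemma~\ref{lem:clock} gives
\[
\E[N\mid\F_0]\le n_0+L+(1+\eta)\frac{V+\sigma/4}{\sigma^2}\le(1+\eta)\frac V{\sigma^2}+\frac{C}{\eta^{3/2}\sigma}.\qedhere
\]
\end{proof}

\paragraph{The average replaces the worst case.}
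Suppose that each person's measurements have constant conditional variance $V$. Averaging $n$ of them gives that person mean squared error $V/n$, and gives the population mean squared error $\E V/n$. We can give everyone the latter error at almost the same total cost.

\begin{corollary}[No leveling down]\label{cor:free}
Consider direct evidence in $[0,1]$ with noise level $V\le1/4$, and let $\bar v=\E V>0$. For each $n\ge1$ there is a predictor, depending only on $\bar v/n$, that satisfies universal equalized odds and has
\[
\E\big[(\Yhat-Y)^2\mid\F_0\big]=\frac{\bar v}n,\qquad \E N\le n+C'\Big(\frac n{\bar v}\Big)^{4/5},
\]
where $C'$ is an absolute constant.
\end{corollary}

\begin{proof}
With $\eta=\sigma^{2/5}$, the bound of Theorem~\ref{thm:main} is at most $V/\sigma^2+C'\sigma^{-8/5}$. Set $\sigma^2=\bar v/n$ and average over the population.
\end{proof}

\subsection{Predicting from indirect evidence}

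Measurements often reflect the outcome through a nonlinear response curve, and different groups may be assessed with different instruments.

\begin{definition}[Indirect evidence]
Let $\psi\colon\R^d\to\R$ be a known $C^\infty$ function. Measurements in $[0,1]^d$ are \emph{indirect evidence} with link $\psi$ if there is an $\F_0$-measurable $\mu$ such that $\E[X_k\mid\F_{k-1}]=\mu$ for all $k$ and $Y=\psi(\mu)$. A noise level is now an $\F_0$-measurable $V$ with $\Var(\langle\nabla\psi(\mu),X_k\rangle\mid\F_{k-1})\le V$ for all $k$.
\end{definition}

\begin{theorem}\label{thm:indirect}
For every link $\psi$ and all $\sigma,\eta\in(0,1]$ there is a sequential predictor such that, for all indirect evidence with link $\psi$ and noise level $V$, the error $\Yhat-Y$ is independent of $\F_0$ with law $\mathcal Z_{\sigma,\eta}$, and
\[
\E[N\mid\F_0]\le(1+\eta)\frac V{\sigma^2}+C_{\psi,\eta}\,\sigma^{-9/5}.
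\]
\end{theorem}

The error law does not depend on $\psi$. A decision maker who knows which link applies to each person thus achieves exact equalized odds across instruments too.

We reduce to direct evidence. We will use that, after a stopping time, the remaining measurements again form an evidence process. The role of $\F_0$ is then played by all information up to that time, including the private randomness already used.

\begin{lemma}\label{lem:unbiased}
Let $G$ be a $C^\infty$ real matrix-valued function on $\R^d$. There is a sequential estimator $\widehat G$ with $\E[\widehat G\mid\F_0]=G(\mu)$ such that $\|\widehat G\|$ and the conditional expected number of measurements are bounded. The bounds depend only on the dimensions and on the derivatives of $G$ of order at most $d+3$ on $[-1,2]^d$.
\end{lemma}

\begin{proof}
Multiply $G$ by a fixed smooth cutoff that equals $1$ on $[0,1]^d$ and is supported in $(-1,2)^d$, and expand the product in a Fourier series. On $[0,1]^d$ this gives $G(\mu)=\sum_{p\in\mathbb Z^d}c_pe^{i\langle p,\mu\rangle}$, with $\|c_p\|=O((1+|p|)^{-d-3})$.

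Choose $p$ with probability $q_p\propto(1+|p|)^{-d-3}$. If $p=0$, output $c_0/q_0$. Otherwise the variables $\langle p,X_k\rangle$ are direct evidence for $\langle p,\mu\rangle$, with range $\|p\|_1\ge1$. Apply Theorem~\ref{thm:main} with $\sigma=\eta=1$. At expected cost $O(|p|^2)$, it yields $S$ such that $e^{iS}$ has conditional mean $e^{i\langle p,\mu\rangle}\varphi(1)$, where $\varphi(1)>0$ is an absolute constant. Output $\operatorname{Re}(c_pe^{iS})/(q_p\varphi(1))$. This estimator is bounded and unbiased, and $\sum_pq_p|p|^2<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indirect}]
Constants $C$ in this proof depend on $\psi$ and $\eta$. We may assume $V\le C$. Taylor's formula gives
\[
\psi(\mu)=\psi(m)+\langle\nabla\psi(m),\mu-m\rangle+\langle\mu-m,\,G_m(\mu)(\mu-m)\rangle,
\]
where $G_m(\mu)=\int_0^1(1-s)\nabla^2\psi(m+s(\mu-m))\,ds$.

Let $n=\lceil\sigma^{-4/5}\rceil$ and $k=\lceil n^{3/4}\rceil$. Read the measurements in blocks. Within a block, compute averages $m,\bar x,x',x''$ of consecutive stretches of lengths $k,n,k,k$. Then apply Lemma~\ref{lem:unbiased} to $G_m$ to obtain $\widehat G$, with bounds that are uniform in $m\in[0,1]^d$. The block returns
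\[
U=\psi(m)+\langle\nabla\psi(m),\bar x-m\rangle+\langle x'-m,\,\widehat G\,(x''-m)\rangle .
\]

Condition on the history before the block. We have $|U|\le C$, and the block has expected length at most $n+3k+C$. Taking conditional expectations of $\widehat G,x'',x',\bar x$, in this order, shows that $U$ has mean $\psi(\mu)=Y$. Furthermore,
\begin{align*}
U-Y={}&\langle\nabla\psi(\mu),\bar x-\mu\rangle+\langle\nabla\psi(m)-\nabla\psi(\mu),\bar x-\mu\rangle\\
&+\langle x'-m,\widehat G(x''-m)\rangle-\langle\mu-m,G_m(\mu)(\mu-m)\rangle .
\end{align*}
The first term has $L^2$ norm at most $\sqrt{V/n}$. By the Azuma--Hoeffding inequality, each of the four averages is within $C/\sqrt k$ of $\mu$ in $L^4$. The other three terms therefore have $L^2$ norm at most $C/k$. So $U$ has conditional variance at most $(V+Cn^{-1/4})/n$.

The successive values of $U$ are thus direct evidence for $Y$, and Theorem~\ref{thm:main}, run with independent randomness, gives the required error law. Whether a block is used is decided before it begins. The expected number of measurements is therefore at most
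\[
(n+3k+C)\left((1+\eta)\frac{V+Cn^{-1/4}}{n\sigma^2}+\frac C\sigma\right)\le(1+\eta)\frac V{\sigma^2}+\frac{Cn^{-1/4}}{\sigma^2}+\frac{Cn}\sigma .
\]
Both of the last two terms are $O(\sigma^{-9/5})$.
\end{proof}

\section{Optimality}

We now compare our predictors with ones that need not be fair and need only work for i.i.d.\ measurements. Write $\E_P$ for expectation when the measurements are independent with law $P$.

We use the standard consequence of Wald's identity~\cite{Wald} and the data processing inequality. If a sequential predictor has output laws $Q$ and $Q'$ under $P$ and $P'$, and $\E_PN$ and $\KL(P\|P')$ are finite, then
\begin{equation}\label{eq:wald}
\KL(Q\|Q')\le\E_PN\cdot\KL(P\|P').
\end{equation}
The next lemma follows an argument of Nishiyama and Sason~\cite{Nishiyama}.

\begin{lemma}\label{lem:kl}
If $Q$ and $Q'$ have variances at most $\sigma^2$ and means that differ by $\Delta$, then
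\[
\KL(Q\|Q')\ge\frac{\Delta^2}{2\sigma^2+\Delta^2/2}.
\]
\end{lemma}

\begin{proof}
Take densities $q,q'$ with respect to a common measure, and let $q_s=(1-s)q+sq'$. Integrating first over $s$ verifies that
\[
\KL(Q\|Q')=\int_0^1s\int\frac{(q-q')^2}{q_s}\;ds .
\]
The mixture $q_s$ has variance at most $\sigma^2+\Delta^2/4$. By Cauchy--Schwarz, the inner integral is at least $\Delta^2/(\sigma^2+\Delta^2/4)$.
\end{proof}

\begin{theorem}[Optimality for every person]\label{thm:lower}
Fix a link $\psi$. Suppose that, under every i.i.d.\ law on $[0,1]^d$, a sequential predictor is unbiased for $\psi(\mu)$ and has variance at most $\sigma^2$. Then every such law $P$, with $V=\Var_P\langle\nabla\psi(\mu),X\rangle$, satisfies
\[
\E_PN\ge V/\sigma^2 .
\]
For direct evidence in $[0,1]$ and $\sigma\le1/4$, also $\E_PN\ge1/(10\sigma)$.
\end{theorem}

\begin{proof}
Assume $\E_PN<\infty$. For the first bound, assume $V>0$ and define
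\[
dP_\eps=\big(1+\eps\langle\nabla\psi(\mu),x-\mu\rangle\big)\,dP
\]
for small $\eps$. The outcome changes by $\Delta=\eps V+O(\eps^2)$, and $\KL(P\|P_\eps)=\eps^2V/2+O(\eps^3)$. Combine~\eqref{eq:wald} with Lemma~\ref{lem:kl} and let $\eps\to0$.

For the second bound, choose $x\in\{0,1\}$ with $|x-\mu|\ge1/2$. Let $P'=(1-\eps)P+\eps\delta_x$, where $\eps=\sigma/|x-\mu|\le1/2$. The mean changes by $\sigma$, and $\KL(P\|P')\le-\log(1-\eps)\le4\sigma$. Lemma~\ref{lem:kl} gives $\KL(Q\|Q')\ge2/5$, and the claim follows from~\eqref{eq:wald}.
\end{proof}

\subsection{Biased predictors}

Under universal equalized odds, allowing bias does not improve the leading term on any fixed interval of outcomes.

\begin{proposition}\label{prop:biased}
Suppose a predictor for direct evidence in $[0,1]$ satisfies universal equalized odds and always has mean squared error at most $\sigma^2$. Let $I$ be a closed interval of length $|I|\ge2\sigma$. For $y\in I$, let $P_y$ be a law on $[0,1]$ with mean $y$ and variance at least $v>0$. Then
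\[
\sup_{y\in I}\E_{P_y}N\ge\Big(1-\frac{2\sigma}{|I|}\Big)^2\frac v{\sigma^2}.
\]
\end{proposition}

\begin{proof}
Let $n$ be the supremum, which we may assume finite, and let $\beta(y)$ be the mean of $W_y$. Tilt $P_y$ as in the preceding proof. Then~\eqref{eq:wald} and Lemma~\ref{lem:kl} give
\[
\limsup_{\Delta\to0}\frac{|\beta(y+\Delta)-\beta(y)|}{|\Delta|}\le\sigma\sqrt{n/v}\qquad\text{for every }y\in I.
\]
Hence $\beta$ is Lipschitz on $I$ with this constant. Since $|\beta(y)-y|\le\sigma$, comparing the endpoints yields $|I|-2\sigma\le|I|\,\sigma\sqrt{n/v}$.
\end{proof}

\section{Limits of exact equalization}\label{sec:limits}

Our predictors take more measurements of some people than of others, assume a bounded range, and produce slightly non-Gaussian errors. Each of these features is needed.

\subsection{Common budgets}

\begin{corollary}
Suppose a predictor for direct evidence in $[0,1]$ satisfies universal equalized odds and takes at most $n$ measurements in expectation from every person. If its mean squared error is at most $\sigma^2<1/16$ for all people with noiseless evidence, then
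\[
n\ge\frac{(1-\sqrt\sigma)^2(1/4-\sigma)}{\sigma^2}.
\]
\end{corollary}

\begin{proof}
By universality, the error bound holds for everyone. Apply Proposition~\ref{prop:biased} with $P_y=\mathrm{Bernoulli}(y)$ and $I=[1/2-\sqrt\sigma,\,1/2+\sqrt\sigma]$.
\end{proof}

With a common budget, then, rounding to coin flips has asymptotically the best possible worst-case error. For indirect evidence, a hard cap can have a more drastic effect.

\begin{proposition}
Let $Y$ have a positive density on $[1/4,3/4]$ in each of two groups. Suppose the measurements are conditionally i.i.d.\ $\mathrm{Bernoulli}(Y)$ in one group and $\mathrm{Bernoulli}(e^{-Y})$ in the other. If a predictor has bounded $N$ and satisfies equalized odds, then $\Yhat$ is independent of $Y$, even if the predictor observes the group.
\end{proposition}

\begin{proof}
For any Borel set $S$, the probability of $\Yhat\in S$ given $Y=y$ is a polynomial in $y$ in the first group and a polynomial in $e^{-y}$ in the second. These functions agree almost everywhere on an interval, and so on all of $\R$. The second is bounded as $y\to\infty$, so the first is constant.
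\end{proof}

Without the cap, Theorem~\ref{thm:indirect} applies to this population, with the second link equal to $-\log\mu$ on the relevant interval. It achieves exact equalized odds with arbitrarily small error.

\subsection{Unbounded noise}

A variance bound cannot replace the bound on the range. Jacob and Thiery~\cite{Jacob} found a related obstruction for nonnegative unbiased estimation.

\begin{proposition}
Suppose a predictor for real-valued measurements has output law $W_y$ under every finitely supported i.i.d.\ law with mean $y\in\R$ and variance at most $1$. If $\E_{\delta_y}N<\infty$ for every $y$, then $W_y$ does not depend on $y$.
\end{proposition}

\begin{proof}
Run the predictor on the constant sequence $y$. Run it again with the same private randomness, replacing each measurement by $y+x$ independently with probability $\eps$. The two runs differ with probability at most $\eps\,\E_{\delta_y}N$. The second law has mean $y+\eps x$, and it has variance at most $1$ when $\eps$ is small. Using both signs of $x$, we find that for every Borel set $S$,
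\[
\limsup_{\Delta\to0}\frac{|W_{y+\Delta}(S)-W_y(S)|}{|\Delta|}\le\frac{\E_{\delta_y}N}{|x|}.
\]
Let $|x|\to\infty$. The function $y\mapsto W_y(S)$ has derivative zero everywhere.
\end{proof}

\subsection{Gaussian errors}

\begin{proposition}
If $\Yhat-Y\sim\mathcal N(0,\sigma^2)$ for all i.i.d.\ direct evidence in $[0,1]$, then $\E_PN\ge1/(23\sigma^2)$ for every $P$, including noiseless laws.
\end{proposition}

\begin{proof}
Mix $P$ equally with a point mass at the endpoint farther from its mean. The mean moves by at least $1/4$, and $\KL(P\|P')\le\log2$. The output laws have divergence at least $1/(32\sigma^2)$. Apply~\eqref{eq:wald}.
\end{proof}

\section{Case study: two noise levels}

We illustrate the results with a stylized population. Measurements are direct evidence in $[0,1]$, and outcomes are close to $1/2$. The noise variance is $0.01$ for $90\%$ of the people and $0.09$ for the rest, so $\bar v=0.018$. The decision maker can afford about $n$ measurements per person on average. Table~\ref{tab:case} lists leading terms as $n\to\infty$.

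\begin{table}[h]
\centering
\begin{tabular}{lccccl}
\toprule
&\multicolumn{2}{c}{$n\,\times$ squared error}&\multicolumn{2}{c}{Measurements$\,/\,n$}&\\
Method&Majority&Minority&Majority&Minority&Equalized\\
\midrule
Plain average&$0.010$&$0.090$&$1$&$1$&mean only\\
Add noise for majority&$0.090$&$0.090$&$1$&$1$&mean, variance\\
Round to coin flips&$0.250$&$0.250$&$1$&$1$&entire law\\
Corollary~\ref{cor:free}&$0.018$&$0.018$&$0.56$&$5$&entire law\\
\bottomrule
\end{tabular}
\caption{Four ways of spending the same average budget.}
\label{tab:case}
\end{table}

Neither adding noise nor rounding lowers anybody's error. The sequential predictor lowers the minority's mean squared error by a factor of five and leaves the population's unchanged. The majority's error does rise, because part of its budget is spent on the minority.

\section{Conclusions}

When bounded, conditionally unbiased measurements can be repeated, equalized odds for a real-valued outcome can be met exactly and for all attributes at once. The cost is, to first order, the cost of reaching the chosen accuracy for each person. Several points bear on how the result should be used.

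\paragraph{Bias in the instrument remains.}
The predictor removes differences in the size, shape and dependence of the noise. It corrects a systematic distortion only when that distortion is known and included in the link. An unknown bias in the measurements passes into the prediction.

\paragraph{The choice of outcome matters.}
The guarantee is conditional on $Y$. If $Y$ is a repayment probability, people with the same probability are treated alike. This does not imply equalized odds with respect to a coarser label, or to the eventual event of repayment.

\paragraph{Measurement can be a burden.}
The count $N$ does not satisfy equalized odds, and Section~\ref{sec:limits} shows that it cannot do so without leveling down. The method best fits settings in which the decision maker pays for the measurements. Decisions should be based on $\Yhat$ alone, since $N$ reveals information about the noise level.

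\paragraph{Open questions.}
We have not optimized $\eps_0$, and the lower-order terms may dominate at moderate accuracy. The optimal dependence on $\eta$ in Theorem~\ref{thm:main} and the optimal second term in Theorem~\ref{thm:indirect} remain open.

\end{document}
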